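# A Short Proof of Convergence for the Fixed-Point Minimum Error Entropy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear regression under the minimum error entropy (MEE) criterion is often solved by a fixed-point iteration. Zhang, Chen, Liu, Yuan and Principe proved that this iteration is a contraction on an $l_1$-ball once the kernel bandwidth exceeds two thresholds determined by the data. Their proof computes the Jacobian of the iteration and estimates it term by term. This note proves the same theorem, with the same thresholds, without computing the Jacobian. One inequality compares two weighted least squares fits, and two substitutions in it give the invariance of the ball and the contraction. In dimension $m$, the argument also improves the guaranteed convergence factor from $\alpha$ to $\alpha/\sqrt m$. A small example illustrates the gain.

**Keywords:** minimum error entropy (MEE) criterion; fixed-point algorithm; weighted least squares

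**MSC Codes:** 62B10

## 1. Introduction

The minimum error entropy (MEE) criterion fits a model by making the distribution of its errors as concentrated as possible. It is a standard tool of information theoretic learning for data with non-Gaussian noise [1,2]. Even for a linear model the resulting equations are nonlinear, and Han and Principe [3] proposed solving them by a fixed-point iteration. This iteration is an instance of iteratively reweighted least squares [4], applied to differences of samples.

Zhang et al. [5] proved that the iteration converges to a unique fixed point in a prescribed ball when the kernel bandwidth is large enough. Their work follows the analysis of the maximum correntropy criterion by Chen et al. [6], and later papers quote or adapt these results [7–9]. The proof in [5] bounds the iteration map through the norm of an inverse matrix. It then differentiates that inverse, splits the resulting Jacobian into two terms, and estimates each in turn. Another line of work uses majorization to obtain monotone descent at every bandwidth (see, for example, [10, Proposition 2]), but descent alone gives neither uniqueness nor a contraction constant.

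The purpose of this note is to replace the Jacobian calculation and the three separate estimates of [5] by one inequality. The inequality compares the output of the iteration with a least squares fit for any other weights. The key observation is that *the origin is itself such a fit, for weights that are all zero*. Bounding the output and bounding the difference of two outputs are therefore the same problem.

The inequality is proved by subtracting two equations and testing against the difference of their solutions. This device is classical, as in the first Strang lemma [11, Section 4.1], and expressing the effect of reweighting through residuals is familiar from regression diagnostics [12]. The constants, the bounds on the residuals and weights, and the definition of the thresholds come from [5]. No result of that paper is assumed.

Section 2 recalls the algorithm, and Section 3 contains the proof. Section 4 works through an example, and Section 5 concludes.

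## 2. Fixed-Point MEE Algorithm

Let $X(i)\in\mathbb R^m$ and $d(i)\in\mathbb R$, $1\le i\le N$, be the inputs and desired outputs of a linear model with coefficient vector $W$. For each ordered pair $n=(i,j)$, put

$$X_n=X(i)-X(j),\qquad d_n=d(i)-d(j),\qquad e_n(W)=d_n-X_n^TW .$$

All sums run over these pairs. For a kernel bandwidth $\sigma>0$, define

$$g(t)=\exp\left(-\frac{t^2}{4\sigma^2}\right),\qquad g_n(W)=g\big(e_n(W)\big).$$

Minimizing the Gaussian Parzen estimate of Renyi's quadratic error entropy amounts to maximizing $\sum_n g_n(W)$ [1]. The stationary points of this sum satisfy $\sum_n g_n(W)e_n(W)X_n=0$. The fixed-point MEE algorithm freezes the weights $g_n$ at the current iterate and solves the remaining linear equation:

$$W_{k+1}=f(W_k),\qquad f(W)=\Big[\sum_n g_n(W)X_nX_n^T\Big]^{-1}\sum_n g_n(W)d_nX_n . \tag{1}$$

This is the map of [5], where both sums carry a factor $1/(2\sigma\sqrt\pi N^2)$ that cancels.

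As in [5], the matrix in (1) is assumed invertible. Since the weights are positive, this means that the $X_n$ span $\mathbb R^m$. The map $f$ is then smooth on $\mathbb R^m$ by Cramer's rule, and it satisfies the normal equation

$$\sum_n g_n(W)\,e_n\big(f(W)\big)X_n=0 . \tag{2}$$

## 3. Convergence of the Fixed-Point MEE

We use the Banach fixed-point theorem [13]: if a map sends a nonempty closed subset of $\mathbb R^m$ into itself and has Lipschitz constant less than one there, in some norm, then it has exactly one fixed point in that set, and its iterates converge to that point from every start in the set. Below, $\|\cdot\|_p$ is the $l_p$-norm of a vector or the induced norm of a matrix. Recall that $\|u\|_2\le\|u\|_1\le\sqrt m\,\|u\|_2$ for $u\in\mathbb R^m$.

We first set out the constants of [5]. Fix

$$\beta>\xi=\frac{\sqrt m\sum_n|d_n|\,\|X_n\|_1}{\lambda_{\min}\big[\sum_nX_nX_n^T\big]},$$

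and let $B=\{W:\|W\|_1\le\beta\}$. For $W\in B$, the triangle inequality gives

$$\begin{aligned}|e_n(W)|&\le b_n:=\beta\|X_n\|_1+|d_n|,\\ \|e_n(W)X_n\|_1&\le c_n:=\beta\|X_nX_n^T\|_1+|d_n|\,\|X_n\|_1 .\end{aligned} \tag{3}$$

Put $\lambda(\sigma)=\lambda_{\min}\big[\sum_n g(b_n)X_nX_n^T\big]$ and $\gamma=\sum_n b_nc_n\|X_n\|_1$, and define

$$\varphi(\sigma)=\frac{\sqrt m\sum_n|d_n|\,\|X_n\|_1}{\lambda(\sigma)},\qquad \psi(\sigma)=\frac{\gamma\sqrt m}{2\sigma^2\lambda(\sigma)} . \tag{4}$$

These are exactly the functions in Equations (15) and (22) of [5].

As $\sigma$ runs over $(0,\infty)$, each $g(b_n)$ with $X_n\ne0$ increases strictly from $0$ to $1$. Since the $X_n$ span $\mathbb R^m$, $\lambda(\sigma)$ increases continuously and strictly from $0$ to $\lambda_{\min}[\sum_nX_nX_n^T]$. Thus $\psi$ decreases strictly from $\infty$ to $0$ and, if $\xi>0$, $\varphi$ decreases strictly from $\infty$ to $\xi$. Given $\alpha>0$, let $\sigma^*$ and $\sigma^\dagger$ be the unique solutions of

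$$\varphi(\sigma^*)=\beta,\qquad\psi(\sigma^\dagger)=\alpha .$$

If $\xi=0$, then $\varphi$ vanishes identically and we take $\sigma^*=0$.

Both theorems below follow from this comparison of two weighted fits.

**Lemma 1.** *Let $W\in B$. Suppose that a vector $V\in\mathbb R^m$ and real numbers $q_n$ satisfy $\sum_n q_ne_n(V)X_n=0$. Then*

$$\lambda(\sigma)\,\|f(W)-V\|_2\le\sum_n|g_n(W)-q_n|\;\|e_n(V)X_n\|_1 . \tag{5}$$

**Proof.** Let $\Delta=f(W)-V$, so that $X_n^T\Delta=e_n(V)-e_n(f(W))$. Then

$$\lambda(\sigma)\|\Delta\|_2^2\overset{(a)}{\le}\sum_n g_n(W)(X_n^T\Delta)^2\overset{(b)}{=}\sum_n g_n(W)e_n(V)X_n^T\Delta\overset{(c)}{=}\sum_n\big(g_n(W)-q_n\big)e_n(V)X_n^T\Delta .$$

Here (a) holds because $g_n(W)\ge g(b_n)$ by (3), (b) uses the normal equation (2), and (c) uses the hypothesis. Now apply $|X_n^T\Delta|\le\|X_n\|_1\|\Delta\|_2$ and cancel $\|\Delta\|_2$, the case $\Delta=0$ being trivial. □

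**Theorem 1** ([5, Theorem 1]). *If $\beta>\xi$ and $\sigma\ge\sigma^*$, then $\|f(W)\|_1\le\beta$ for all $W\in B$.*

**Proof.** Take $V=0$ and $q_n=0$ in Lemma 1. Since $e_n(0)=d_n$ and $0<g_n(W)\le1$, we obtain

$$\|f(W)\|_1\le\sqrt m\,\|f(W)\|_2\le\varphi(\sigma)\le\beta .\qquad\square$$

**Theorem 2.** *If $\beta>\xi$, $\alpha>0$ and $\sigma\ge\max\{\sigma^*,\sigma^\dagger\}$, then*

$$\|f(W)\|_1\le\beta\quad\text{and}\quad\|\nabla_Wf(W)\|_1\le\alpha\qquad\text{for all }W\in B, \tag{6}$$

*where $\nabla_Wf$ is the Jacobian matrix. Moreover,*

$$\|f(W)-f(U)\|_2\le\frac{\alpha}{\sqrt m}\,\|W-U\|_2\qquad\text{for all }W,U\in B. \tag{7}$$

For $0<\alpha<1$, assertion (6) is the main result of Zhang et al. [5, Theorem 2].

**Proof.** The first bound in (6) is Theorem 1. Let $W,U\in B$. Since $|g'(t)|\le b_n/(2\sigma^2)$ on $[-b_n,b_n]$, we have

$$|g_n(W)-g_n(U)|\le\frac{b_n\|X_n\|_1}{2\sigma^2}\,\|W-U\|_2 .$$

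Take $V=f(U)$ and $q_n=g_n(U)$ in Lemma 1, as (2) permits. Theorem 1 gives $V\in B$, so $\|e_n(V)X_n\|_1\le c_n$ by (3). Hence

$$\|f(W)-f(U)\|_2\le\frac{\gamma}{2\sigma^2\lambda(\sigma)}\|W-U\|_2=\frac{\psi(\sigma)}{\sqrt m}\|W-U\|_2,$$

and (7) follows from $\psi(\sigma)\le\alpha$.

In particular, $\|f(W)-f(U)\|_1\le\alpha\|W-U\|_1$ on $B$. Taking difference quotients gives $\|\nabla_Wf(W)\|_1\le\alpha$ in the interior of $B$, and continuity of the Jacobian extends this to the boundary. □

By Theorem 1, inequality (7) and the Banach theorem, $f$ has a unique fixed point $W^*$ in $B$ whenever the hypotheses of Theorem 2 hold with $\alpha<\sqrt m$. For every $W_0\in B$, the iterates (1) then satisfy

$$\|W_k-W^*\|_2\le\left(\frac{\alpha}{\sqrt m}\right)^k\|W_0-W^*\|_2 . \tag{8}$$

This contains the convergence statement of [5], which requires $\alpha<1$ and gives the factor $\alpha$ per step in the $l_1$-norm. For $m>1$, the guaranteed rate is better, and the requirement $\psi(\sigma)<1$ is relaxed to $\psi(\sigma)<\sqrt m$.

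## 4. Illustrative Example

The following example can be checked by hand. Take $m=2$ and $\beta=2$, with the four inputs $(1,0)$, $(-1,0)$, $(0,1)$, $(0,-1)$ and the desired outputs $1,0,0,0$. The six pairs with $i<j$ all have $\|X_n\|_1=2$, and they fall into two groups:

- The differences $(2,0)$, $(1,-1)$, $(1,1)$ have $d_n=1$, $b_n=5$ and $c_n=10,6,6$. Their outer products sum to $\operatorname{diag}(6,2)$.
- The differences $(-1,-1)$, $(-1,1)$, $(0,2)$ have $d_n=0$, $b_n=4$ and $c_n=4,4,8$. Their outer products sum to $\operatorname{diag}(2,6)$.

Counting each pair in both orders gives $\xi=3\sqrt2/4<\beta$, $\gamma=696$, and

$$\lambda(\sigma)=12e^{-25/(4\sigma^2)}+4e^{-4/\sigma^2},\qquad\varphi(\sigma)=\frac{12\sqrt2}{\lambda(\sigma)},\qquad\psi(\sigma)=\frac{348\sqrt2}{\sigma^2\lambda(\sigma)} .$$

**Table 1.** The bounds at four kernel bandwidths, rounded to two decimals.

| $\sigma$ | 3 | 5.5 | 7 | 10 |
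|---|---|---|---|---|
| $\varphi(\sigma)$, to be compared with $\beta=2$ | 1.98 | 1.28 | 1.19 | 1.12 |
| $\psi(\sigma)$, the factor in [5] | 6.39 | 1.23 | 0.70 | 0.33 |
| $\psi(\sigma)/\sqrt2$, the factor in (8) | 4.52 | 0.87 | 0.50 | 0.23 |

Table 1 shows that the ball is invariant at all four bandwidths. At $\sigma=7$ and $\sigma=10$, both results guarantee convergence. At $\sigma=5.5$, the condition of [5] fails, while (8) still applies with $\alpha=\psi(\sigma)$. At $\sigma=3$, neither bound decides whether the algorithm converges.

## 5. Conclusion

The convergence theorem of Zhang et al. follows from one comparison of weighted least squares fits. Comparison with the origin gives the invariant ball, and comparison with a second output of the algorithm gives the contraction. The original thresholds are recovered exactly, and the only derivative computed in the proof is that of the scalar Gaussian. The bandwidth condition remains sufficient rather than necessary, because (3) bounds each residual by its worst case over the whole ball. Sharper residual bounds could be inserted directly into Lemma 1.
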